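\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rate}{\mathrm{Rate}(\X,\cL)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{An Explicit Optimal Regularizer for Online Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry, Schneider and Jegelka proved that, for any symmetric convex action
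and loss sets in $\R^d$, one can compute a regularizer with which
Follow-the-Regularized-Leader has minimax regret up to a universal constant.
We give a short, elementary proof of their theorem. Our regularizer is an
explicit log-sum-exp function, whose coefficients come from backward induction
in a coin-tossing game with $O(d\log d)$ stages. Its Hessian is a covariance
matrix, and strong convexity follows directly from the recursion of the game.
The construction needs no renorming theorem, no approximation of Hessians and
no convex program. It also lowers the preprocessing time from
$(dR/r)^{O(d^2)}$ to $(dR/r)^{O(d)}$, where $r$ and $R$ are inner and outer
radii of the two sets.
\end{abstract}

\section{Introduction}

In online linear optimization (OLO), a learner and an adversary interact for
$T$ rounds. In round $t$ the learner commits to a point $x_t$ of a convex set
$\X$, sees a vector $\ell_t$ from a convex set $\cL$, and pays
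$\ip{x_t}{\ell_t}$. Its \emph{regret} is the amount it would have saved by
playing the best single point of $\X$ throughout. Prediction with expert
advice, online convex optimization and Blackwell approachability all reduce to
this game for suitable $\X$ and $\cL$.

The best possible regret grows like $\sqrt T$, with a coefficient $\Rate$ that
depends on the geometry of the two sets. The usual way to get regret of order
$\sqrt T$ is Follow-the-Regularized-Leader (FTRL), which minimizes the past
losses plus a convex \emph{regularizer}. A poor regularizer can lose a factor
polynomial in the dimension. This raises two questions: does some regularizer
always achieve $O(\Rate\sqrt T)$, and can it be computed?

\citet{GSJ} answered both affirmatively for symmetric sets. Their proof first
sharpens a martingale inequality and feeds it to a renorming theorem of
\citet{SST}, which shows that a good regularizer exists. It then smooths this
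regularizer with a Gaussian, approximates the result to second order by a
maximum of quadratics with cubic corrections, and searches for such an
approximation with a convex program. The last step needs a locality argument
and a purpose-built separation oracle.

\subsection{Our contributions}

We prove their main theorem by writing down a regularizer and checking it, so
that a single argument gives both existence and computability. Let
$\Phi_i(\theta)$ be the value, at stage $i$ and position $\theta$, of an
$n$-stage game in which a player steers a fair random walk on a lattice, and
let $V=\Phi_0(0)$. The regularizer is
\begin{equation}\label{eq:g}
 g(x)=64\Bigl(\frac Vn\Bigr)^{2}\,\ln\sum_{(i,\theta)}
 \exp\Bigl(\frac nV\bigl(\ip{\theta}{x}-\Phi_i(\theta)\bigr)-2i\Bigr),
\end{equation}
where the sum is over the states of the game. Three short lemmas show that $g$
is optimal up to a constant. Two more handle rounding to a lattice and the
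standard regret bound for FTRL. The only result we import is a general-purpose
convex minimization routine, used in the online phase just as in \citet{GSJ}.

The proof gives somewhat more than the original statement. The exponent in the
preprocessing time is $O(d)$ rather than $O(d^2)$, preprocessing needs only
constant relative accuracy from the oracles, and $\X$ need not be symmetric.

\section{Related Work}

\paragraph{Optimal regularizers.}
The construction of uniformly convex functions from extremal problems for
martingales goes back to \citet{Pisier}. \citet{ST} and \citet{SST} adapted it
to show that mirror descent is optimal up to logarithmic factors in $T$; see
also the Burkholder method of \citet{FRS}. The removal of the logarithm and the
algorithmic statement are due to \citet{GSJ}. Later work on calibration quotes
their result \citep{FGMS,FM}, and we know of no other proof of their main
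theorem. Their separate lower bound for testing strong convexity is not
considered here.

\paragraph{Value functions and log-sum-exp.}
Our ingredients are known individually. The value $V$ is a sequential
Rademacher complexity \citep{RST}, and \citet{RSS} observed that the
conditional value of an online game acts as a regularizer. We compare $V$ with
the regret by the block-majority argument of \citet{BPS}, also used by
\citet{RST}. Log-sum-exp is a standard smoothing of a maximum
\citep{Nesterov}, and the formula for its Hessian as a covariance also
underlies the entropic barrier \citep{BE}. Bounding a variance from below by
comparing a distribution with its translates is the idea of the
Hammersley--Chapman--Robbins inequality \citep{Hammersley,CR}. One rounding
step uses the barycentric spanners of \citet{AK}. What we add is the formula
\eqref{eq:g} and the observation that it turns a finite game into a function
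that is strongly convex at every scale.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm on $\R^d$ and $B$ for its unit ball.
All constants hidden by $O(\cdot)$ are universal.

\subsection{Online linear optimization}

The regret of actions $x_1,\dots,x_T\in\X$ against losses
$\ell_1,\dots,\ell_T\in\cL$ is
\[
 \sum_{t=1}^T\ip{x_t}{\ell_t}-\min_{x\in\X}\sum_{t=1}^T\ip{x}{\ell_t}.
\]
An algorithm $\Alg$ chooses $x_t$ from $\ell_1,\dots,\ell_{t-1}$. We also let
it know $T$, which only makes the benchmark harder to match. Let
$\Reg_T(\Alg)$ be its worst-case regret over $T$ rounds, and put
\[
 \Rate=\inf_{\Alg}\ \limsup_{T\to\infty}\ \frac{\Reg_T(\Alg)}{\sqrt T}.
\]

\begin{assumption}\label{ass}
The sets $\X$ and $\cL$ are compact and convex, each contains $rB$ and is
contained in $RB$, and $\cL=-\cL$.
\end{assumption}

\subsection{Regularizers and Follow-the-Regularized-Leader}

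Throughout, $\norm h=\max_{\ell\in\cL}\ip h\ell$ is the norm dual to $\cL$,
written $\norm{h}_{\cL^c}$ by \citet{GSJ}. A differentiable function $g$ is
\emph{$1$-strongly convex} on $\X$ if
\[
 g(y)\ge g(x)+\ip{\nabla g(x)}{y-x}+\tfrac12\norm{y-x}^2
 \qquad\text{for all }x,y\in\X.
\]
For smooth $g$ this follows, by Taylor's formula, from
$h^\top\nabla^2g(x)h\ge\norm h^2$ for all $x\in\X$ and $h\in\R^d$. In round
$t$, FTRL with regularizer $g$ and learning rate $\eta$ minimizes over $\X$ the
function
\begin{equation}\label{eq:ftrl}
 G_t(x)=g(x)+\eta\sum_{u<t}\ip{x}{\ell_u}.
\end{equation}

\subsection{Convex optimization and oracles}

At accuracy $\delta$, a \emph{membership oracle} for $\X$ accepts every $y$
with $y+\delta B\subseteq\X$ and accepts no point outside $\X+\delta B$. A
\emph{linear optimization oracle} for $\cL$ takes a unit vector $c$ and returns
$y\in\cL$ with $\ip cy\ge\norm c-\delta$. Arithmetic operations on reals have
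unit cost.\footnote{If the membership oracle may also err with probability
$\delta$, take $\delta$ small compared with the inverse of the number of
queries and apply a union bound.} The online phase uses the following
cutting-plane method.

\begin{fact}[{\citealp[Theorem~1]{LSV}}]\label{fact:lsv}
Let $\X$ be a convex set with $rB\subseteq\X\subseteq RB$, given by a
membership oracle, and let $G$ be a convex function given by an evaluation
oracle. For $0<\epsilon<1/2$, a randomized algorithm finds, with constant
probability, a point $z\in\X+\epsilon B$ with
\[
 G(z)\le\min_\X G+\epsilon\bigl(\max_\X G-\min_\X G\bigr).
\]
It uses $O(d^2\ln^{O(1)}\frac{dR}{\epsilon r})$ oracle calls and
$O(d^3\ln^{O(1)}\frac{dR}{\epsilon r})$ arithmetic operations.
\end{fact}

\section{Main Result and Overview}

\begin{theorem}[Computing and using an optimal regularizer]\label{thm:main}
Under Assumption~\ref{ass}, there is a deterministic algorithm that uses
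$(2dR/r)^{O(d)}$ arithmetic operations and calls, at accuracy $r/12$, to a
linear optimization oracle for $\cL$ and a membership oracle for $\X$. It
outputs $(2d)^{O(d)}$ numbers that specify a smooth convex function
$g:\R^d\to\R$ such that
\begin{enumerate}
\item $\sup_{x\in\X}|g(x)|=O(\Rate^2)$;
\item $g$ is $1$-strongly convex on $\X$ with respect to $\norm\cdot$.
\end{enumerate}
Moreover, let $\tau\ge d$ bound the cost of a membership query to $\X$ or an
evaluation of $g$. A randomized cutting-plane method runs FTRL with
regularizer $g$ in time $O(d^2\ln^{O(1)}(2dRT/r))\cdot\tau$ per round. Its
regret is $O(\Rate\sqrt T)$, both in expectation and with probability at least
$1-1/T$.
\end{theorem}

This is Theorem~1 of \citet{GSJ}, with the improvements listed in the
introduction and with two conventions made explicit. First, preprocessing has
oracle access to both sets, as it does in their paper, where $\X$ is
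discretized. Second, their per-round bound $O(d^2\ln^{O(1)}(dRT))$ suppresses
$r$ and must be read in units of oracle calls. It too comes from
Fact~\ref{fact:lsv}, whose arithmetic cost is absorbed by
$\tau\ge d$.\footnote{The appendix of their arXiv version quotes the arithmetic
cost of Fact~\ref{fact:lsv} with $d^2$ in place of $d^3$. We use the bound
that \citet{LSV} state, and do not claim $d^2$ scalar operations per round.} In
both papers $g$ has exponentially many terms, so evaluating it directly takes
time exponential in $d$.

Section~\ref{sec:game} defines the game and shows that its value satisfies
$V/\sqrt n=O(\Rate)$. Section~\ref{sec:reg} shows that \eqref{eq:g} is
$1$-strongly convex and bounded by $64V^2/n$ whenever the game has at most
$e^n$ states. On a lattice the number of states is polynomial in $n$, so this
condition holds once $n$ is of order $d\log d$. Section~\ref{sec:compute} sets
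up the lattice and finishes the proof.

From now on we assume $r=1$. This loses nothing: if $g$ has the two properties
for $(\X/r,\cL/r)$, then $r^4g(x/r)$ has them for $(\X,\cL)$, and all regrets
scale by $r^2$.

\section{A Coin-Tossing Game}\label{sec:game}

We first replace the two convex sets by finite ones.

\begin{definition}
A finite set $C$ is a \emph{$\kappa$-cover} of a convex set $\mathcal K$ if
$\mathcal K\subseteq\conv C\subseteq\kappa\mathcal K$.
\end{definition}

Fix a $\kappa$-cover $P$ of $\X$, a $\kappa$-cover $A$ of $\cL$, and an integer
$n\ge1$. A player starts at $\theta_0=0$. In stage $i=1,\dots,n$ she chooses
$a_i\in A$, a fair sign $\sigma_i$ is drawn, and she moves to
$\theta_i=\theta_{i-1}+\sigma_ia_i$. At the end she receives
$\max_{p\in P}\ip{\theta_n}p$. The set of states is
\[
 \cS=\{(i,\theta):\ 0\le i\le n,\ \theta\text{ is a sum of $i$ elements of }
 A\cup(-A)\},
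\]
and the optimal expected payoff from each state is given by the recursion
\begin{equation}\label{eq:dp}
 \Phi_n(\theta)=\max_{p\in P}\ip\theta p,\qquad
 \Phi_i(\theta)=\max_{a\in A}
 \frac{\Phi_{i+1}(\theta+a)+\Phi_{i+1}(\theta-a)}2\quad(i<n).
\end{equation}
The value of the game is $V=\Phi_0(0)$.

Although $\Rate$ is defined by a limit, it controls $V$ for every $n$. The
reason is that an adversary can stretch each stage into a long block of rounds
and use the majority sign of the block as the coin.

\begin{lemma}[Value of the game]\label{lem:value}
$\sqrt{n/3}\le V\le\kappa^2\sqrt{3n}\,\Rate$.
\end{lemma}

The proof is in Appendix~\ref{app:value}.

\section{An Explicit Optimal Regularizer}\label{sec:reg}

Give each state the weight that it has in \eqref{eq:g}:
\[
 w_x(i,\theta)=\exp\Bigl(\frac nV\bigl(\ip\theta x-\Phi_i(\theta)\bigr)-2i\Bigr),
 \qquad Z(x)=\sum_{s\in\cS}w_x(s).
\]
Then $g=64(V/n)^2\ln Z$. If $(i,\theta)$ is drawn from the distribution
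$\mu_x=w_x/Z(x)$, differentiation gives
\begin{equation}\label{eq:hess}
 \nabla g(x)=64\,\frac Vn\,\E_{\mu_x}\theta,\qquad
 h^\top\nabla^2g(x)h=64\Var_{\mu_x}\ip\theta h .
\end{equation}
So $g$ is smooth and convex on $\R^d$, and strong convexity asks that $\mu_x$
be spread out in every direction. The recursion provides this: an unfinished
state has a successor of comparable weight along any prescribed step.

\begin{lemma}[Weights]\label{lem:weights}
Let $x\in\X$ and $(i,\theta)\in\cS$.
\begin{enumerate}
\item[(a)] $w_x(0,0)=e^{-n}$ and $w_x(i,\theta)\le e^{-2i}$.
\item[(b)] If $i<n$ and $a\in A$, one of the states $(i+1,\theta\pm a)$ has
weight at least $e^{-2}w_x(i,\theta)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Variance]\label{lem:var}
For all $x\in\X$ and $h\in\R^d$,
\[
 32\Var_{\mu_x}\ip\theta h\ \ge\ \mu_x(i<n)\,\norm h^2 .
\]
\end{lemma}

These are proved in Appendices~\ref{app:weights} and~\ref{app:var}. It remains
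to keep the mass away from the last stage, which is the purpose of the term
$-2i$.

\begin{theorem}[Few states $\to$ optimal regularizer]\label{thm:reg}
If $|\cS|\le e^n$, then $g$ is $1$-strongly convex on $\X$, and
\[
 \sup_{x\in\X}|g(x)|\le D:=\frac{64V^2}{n}\le192\,\kappa^4\,\Rate^2 .
\]
\end{theorem}

\begin{proof}
Let $x\in\X$. Lemma~\ref{lem:weights}(a) gives
$e^{-n}\le Z(x)\le|\cS|\le e^n$, so $|g(x)|\le D$, and Lemma~\ref{lem:value}
bounds $D$. The states with $i=n$ have total weight at most
$|\cS|e^{-2n}\le e^{-n}=w_x(0,0)$. Hence $\mu_x(i<n)\ge1/2$, and
Lemma~\ref{lem:var} with \eqref{eq:hess} gives
$h^\top\nabla^2g(x)h\ge\norm h^2$.
\end{proof}

\section{Computing and Running the Regularizer}\label{sec:compute}

Two routine lemmas remain. The first obtains the covers by rounding oracle
answers to a lattice, and is proved in Appendix~\ref{app:covers}. The second is
the usual analysis of FTRL combined with Fact~\ref{fact:lsv}, and is proved in
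Appendix~\ref{app:online}.

\begin{lemma}[Oracles $\to$ covers]\label{lem:covers}
With $(2dR)^{O(d)}$ operations and oracle calls at accuracy $1/12$, one can
compute $5$-covers $P$ of $\X$ and $A$ of $\cL$, and a basis of $\R^d$ in which
every element of $A$ has integer coordinates of absolute value at most $4d$.
\end{lemma}

\begin{lemma}[Regularizer $\to$ regret]\label{lem:online}
Let $g:\R^d\to\R$ be smooth and convex with $|\nabla g|\le K$, where $K\ge1$.
Suppose that on $\X$ it is $1$-strongly convex and $|g|\le D$, where $D\ge2$.
Then FTRL with $\eta=\sqrt{D/T}$ can be run in time
$O(d^2\ln^{O(1)}(dRTKD))\cdot\tau$ per round with regret at most $5\sqrt{DT}$,
both in expectation and with probability at least $1-1/T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P$ and $A$ from Lemma~\ref{lem:covers}. Every position has integer
coordinates of absolute value at most $4dn$, so
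$|\cS|\le(n+1)(8dn+1)^d$. Choose the least $n\ge1$ for which this bound is at
most $e^n$. Then $n=O(d\ln 2d)$ and $|\cS|\le(2d)^{O(d)}$. Fill in the table
\eqref{eq:dp}, which takes one maximum over $A$ or $P$ per state, and output
it. Theorem~\ref{thm:reg} gives properties 1 and 2.

Since $|\theta|\le5Rn$ at every state, $V\le25R^2n$. Hence $D$ is at most
$(2dR)^{O(1)}$, and by \eqref{eq:hess} so is $|\nabla g|$. Also $D\ge64/3$ by
Lemma~\ref{lem:value}. Lemma~\ref{lem:online} now gives the stated time per
round and regret $5\sqrt{DT}=O(\Rate\sqrt T)$.
\end{proof}

\appendix

\section{Proofs for Sections~\ref{sec:game} and~\ref{sec:reg}}

\subsection{Proof of Lemma~\ref{lem:value}}\label{app:value}

Let $m_k=\E|s|$, where $s$ is a sum of $k$ independent fair signs. H\"older's
inequality gives $k=\E s^2\le m_k^{2/3}(\E s^4)^{1/3}$, and $\E s^4\le3k^2$, so
$m_k\ge\sqrt{k/3}$.

Both $\conv P$ and $\conv A$ contain $B$. So the payoff is at least
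$|\theta_n|$, and some $a\in A$ has $|a|\ge1$. Always choosing this $a$ shows
that $V\ge m_n\ge\sqrt{n/3}$.

For the upper bound, fix an algorithm $\Alg$ and an odd $k$, and divide $nk$
rounds into $n$ blocks of length $k$. In block $i$, let $a_i$ be the player's
optimal move after the signs $\sigma_1,\dots,\sigma_{i-1}$. In each round of
the block, draw a fresh fair sign $\xi$ and present the loss
$-\xi a_i/\kappa\in\cL$. Let $s_i$ be the sum of these $k$ signs, and let
$\sigma_i$ be the sign of $s_i$. The $s_i$ are independent, symmetric and
nonzero, so $\sigma=(\sigma_1,\dots,\sigma_n)$ is uniform and independent of
$(|s_1|,\dots,|s_n|)$.

Let $p\in P$ attain the payoff at $\theta_n=\sum_i\sigma_ia_i$. Then $p$ and
all the $a_i$ are functions of $\sigma$, and $\E\ip{\theta_n}p=V$. The
learner's expected loss is zero, because each sign is fresh. Comparing with the
action $p/\kappa\in\X$ gives
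\[
 \Reg_{nk}(\Alg)\ \ge\ \frac1{\kappa^2}\,\E\sum_{i=1}^n|s_i|\,\sigma_i\ip{a_i}p
 \ =\ \frac{m_k}{\kappa^2}\,\E\ip{\theta_n}p
 \ \ge\ \frac{V}{\kappa^2\sqrt{3n}}\,\sqrt{nk}.
\]
This holds for every algorithm and every odd $k$, so
$\Rate\ge V/(\kappa^2\sqrt{3n})$.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

(a) The first claim restates $\Phi_0(0)=V$. The second says that
$\Phi_i(\theta)\ge\ip\theta x$. This holds for $i=n$ because $x\in\conv P$, and
\eqref{eq:dp} carries it from $i+1$ to $i$.

(b) By \eqref{eq:dp}, the average of the two numbers
$\ln w_x(i+1,\theta\pm a)$ is at least $\ln w_x(i,\theta)-2$.\qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Write $\mu=\mu_x$ and $Y(i,\theta)=\ip\theta h-\E_\mu\ip\theta h$. Since
$\cL\subseteq\conv A$, we can fix $a\in A$ with $\ip ah\ge\norm h$. For each
state $s=(i,\theta)$ with $i<n$, Lemma~\ref{lem:weights}(b) gives a state
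$s'=(i+1,\theta\pm a)$ with $\mu(s)\le e^2\mu(s')$. As
$|Y(s)-Y(s')|=\ip ah$,
\[
 \mu(s)\norm h^2\le\mu(s)\bigl(Y(s)-Y(s')\bigr)^2
 \le2\mu(s)Y(s)^2+2e^2\mu(s')Y(s')^2 .
\]
Because $a$ is fixed, each state occurs as $s'$ for at most two states $s$.
Summing over $s$ therefore gives
$\mu(i<n)\norm h^2\le(2+4e^2)\,\E_\mu Y^2$, and $2+4e^2<32$.\qed

\section{Calculating the Covers}\label{app:covers}

We prove Lemma~\ref{lem:covers}. Let $\Lambda=\frac1{4d}\mathbb Z^d$. Its cubic
cells have diameter at most $1/4$.

\paragraph{The action set.}
Let $P$ consist of the points $p\in\Lambda\cap2RB$ for which the membership
oracle accepts $2p/3$. Since $B\subseteq\X$, an accepted point lies in
$\frac{13}{12}\X$, so $P\subseteq2\X$. Each $x\in\X$ is a convex combination of
the corners of its cell. Such a corner $p$ lies in $\frac54\X$, so $2p/3$ lies
in $\frac56\X$ and is accepted. Thus $P$ is a $2$-cover, and hence a $5$-cover,
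of $\X$.

\paragraph{The loss set.}
Take a $\frac1{12R}$-net of the unit sphere with $(2dR)^{O(d)}$ points, for
instance by normalizing the points of a fine grid. For each $c$ in the net, let
$y_c\in\cL$ be the oracle's answer and let $a_c$ be a point of $\Lambda$
nearest to $\frac32y_c$. Then $|a_c-\frac32y_c|\le\frac18$, so $a_c\in2\cL$.
Given a unit vector $h$, choose $c$ within $\frac1{12R}$ of it. The functions
$\norm\cdot$ and $\ip\cdot{y_c}$ are $R$-Lipschitz, so
$\ip h{y_c}\ge\norm h-\frac14$. As $\norm h\ge1$,
\[
 \ip h{a_c}\ge\tfrac32\bigl(\norm h-\tfrac14\bigr)-\tfrac18\ge\norm h .
\]
Comparing support functions, $A_0=\{a_c\}$ is a $2$-cover of $\cL$.

\paragraph{A coarser lattice.}
This step serves only to make the size of the table independent of $R$.
Following \citet{AK}, start with any basis $b_1,\dots,b_d$ chosen from $A_0$.
While some $a\in A_0$ has a coordinate, say the $j$th, of absolute value above
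$2$ in this basis, replace $b_j$ by $a$. Each exchange more than doubles
$|\det(b_1,\dots,b_d)|$, which stays between $(4d)^{-d}$ and $(2R)^d$. So there
are $O(d\ln2dR)$ exchanges.

For each $a\in A_0$, round the coordinates of $2a$ in the final basis to the
nearest multiples of $1/d$, and let $A$ be the set of results. Each rounding
error lies in $\frac12\conv\{\pm b_1,\dots,\pm b_d\}\subseteq\cL$. Hence
$A\subseteq5\cL$ and $\max_{a\in A}\ip ah\ge2\norm h-\norm h$ for all $h$, so
$A$ is a $5$-cover of $\cL$. In the basis $b_1/d,\dots,b_d/d$, its elements
have integer coordinates of absolute value at most $4d$.\qed

\section{Online Linear Optimization}\label{app:online}

We prove Lemma~\ref{lem:online}. Let $x_t^*$ minimize the function $G_t$ of
\eqref{eq:ftrl} over $\X$, and let $M_t=G_t(x_t^*)$.

\paragraph{Regret.}
This is the standard argument \citep[see][Chapter~5]{Hazan}. Strong convexity
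and the optimality of $x_t^*$ give
\begin{equation}\label{eq:growth}
 G_t(x)\ge M_t+\tfrac12\norm{x-x_t^*}^2\qquad(x\in\X).
\end{equation}
Add the inequality
$\eta\ip x{\ell_t}\ge\eta\ip{x_t^*}{\ell_t}-\eta\norm{x-x_t^*}$ and minimize
over $x$ to get $M_{t+1}\ge M_t+\eta\ip{x_t^*}{\ell_t}-\eta^2/2$. Now sum over
$t$, using $M_1\ge-D$ and
$M_{T+1}\le D+\eta\min_{x\in\X}\sum_t\ip x{\ell_t}$. This shows that the points
$x_t^*$ have regret at most $2D/\eta+\eta T/2$.

Suppose that we play points $x_t\in\X$ with $G_t(x_t)\le M_t+1/T$. Since
$1/T\le\eta^2/2$, inequality \eqref{eq:growth} gives $\norm{x_t-x_t^*}\le\eta$.
The regret then grows by at most $\eta T$, to a total of at most
$\frac72\sqrt{DT}$.

\paragraph{Implementation.}
The function $G_t$ is Lipschitz on $\R^d$ with constant $K'=K+\eta RT$. Run the
algorithm of Fact~\ref{fact:lsv} on it $O(\ln2RT)$ times independently, with
$\epsilon=1/(10K'RT)$. For each output $z$, query the membership oracle at
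$(1-2\epsilon)z$ with accuracy $\epsilon$. If it accepts, keep
$(1-2\epsilon)^2z$ as a candidate. Play the candidate with the smallest value
of $G_t$, or $0$ if there is none.

Since $(1-2\epsilon)(\X+\epsilon B)\subseteq(1-\epsilon)\X$, every candidate
lies in $\X$, and every successful run yields a candidate. That candidate is
within distance $4\epsilon|z|\le8\epsilon R$ of $z$, so its value is at most
\[
 M_t+2\epsilon K'R+8\epsilon K'R=M_t+1/T.
\]
With probability at least $1-1/(2R^2T)$, every round has a successful run, and
the regret is at most $\frac72\sqrt{DT}$. The regret never exceeds $2R^2T$, so
the remaining event adds at most $1\le\sqrt{DT}$ to its expectation. The time
bound follows from Fact~\ref{fact:lsv} and $\tau\ge d$.\qed

\end{document}
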